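# Faithful Discretization of One-Parameter Families of Semi-infinite Feasible Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jongen and Rückmann showed that, at a nondegenerate bifurcation point, a one-parameter family of semi-infinite feasible sets changes its topology like a family with finitely many constraints. We ask whether finitely many of the *given* constraints can reproduce all these changes without creating new ones. Such a finite set of indices is called a faithful grid.

We consider uniformly bounded families with a fixed compact index set and nondegenerate bifurcation points, no two of which share an active index other than a corner. If the index set has dimension at least two, every sufficiently fine grid can be made faithful by *deleting* nodes near finitely many points. In dimension one there is an open set of families for which no sufficiently fine grid is faithful. If each bifurcation point has at most one interior active index, we determine the least number of additional bifurcations in dimension one, apart from one borderline case. With nodes that move with the parameter, faithful grids exist in every dimension.

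**Key words:** Bifurcation point, discretization, distance function, feasible set, parametric family, semi-infinite optimization

**AMS subject classification:** 90 C 31, 90 C 34, 58 E 05

## 1. Introduction

We study families of feasible sets of the form

$$M(t)=\{x\in\mathbb R^n\mid H(x,t)=0,\ G(x,y,t)\geqslant0,\ y\in Y\},\tag{1.1}$$

where

- the parameter $t$ ranges over a compact interval $J$,
- $H\in C^2(\mathbb R^n\times\mathbb R,\mathbb R^m)$, $m<n$, and $G\in C^2(\mathbb R^n\times\mathbb R^r\times\mathbb R,\mathbb R)$,
- $Y\subset\mathbb R^r$ is compact and nonempty. In the standard case $Y$ is given by $a$ equations and finitely many inequalities, and we call $r-a$ its *dimension*.

Jongen and Rückmann [6] classified the generic changes in the topology of such sets, also for index sets depending on $t$. Unless a component of the index set appears or disappears, the changes are those found in [5] for finitely many constraints. The finitely many constraints behind this statement come from the Reduction Ansatz. They are implicit, they exist only locally, and in general they do not belong to the system (1.1).

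In computations one keeps finitely many of the given constraints instead (cf. [4]). For a compact set $S\subset Y$, let $M_S(t)$ be the set (1.1) with $S$ in place of $Y$. The *mesh* of $S$ is $\max_{y\in Y}d(y,S)$. A finite set $S$ is a *grid*, and its points are *nodes*. We call a grid *faithful* if the bifurcation points of $M_S$ correspond one-to-one to those of $M$, with the same topological effect (Definition 2.3). Our questions are:

- Are there faithful grids of arbitrarily small mesh?
- If so, how can a given fine grid be turned into a faithful one?
- If not, how many additional bifurcations are unavoidable?

A small mesh is not sufficient for faithfulness.

EXAMPLE 1.1. Let $n=r$, $m=0$, $Y=[-1,1]^r$, $\kappa>1$ and

$$G(x,y,t)=\|x-y\|^2+\|x\|^2/\kappa-t.$$

Near the origin $M(t)=\{x\mid\|x\|^2\geqslant\kappa t\}$, so one hole opens at $t=0$. A node $y$ excludes a ball with centre $\kappa y/(1+\kappa)$, which is born at $t=\|y\|^2/(1+\kappa)$. This ball is a new hole of $M_S(t)$ whenever $y$ is the only node nearest to its centre.

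For the lattice $h\mathbb Z^r$ this happens at all nodes $hk$ with $\|k\|_\infty<(1+\kappa)/2$. Thus at least $3^r$ holes open, however small $h$ is. Moreover, *every* fine grid containing the active index $y=0$ is unfaithful, since a shortest nonzero node opens a second hole.

Away from bifurcation values, the topological stability of $M(t)$ is well understood [6, 7]. For the convergence of solutions and stationary points of discretized problems, see [9, 10]. The work closest to ours concerns two geometric situations.

- Domokos, Lángi and Szabó [2] showed that an equilibrium of a smooth convex surface can split into a cluster which persists under arbitrarily fine uniform discretization. Lángi [8] constructed polyhedra that approximate a smooth convex body in $\mathbb R^3$ and have the same numbers of equilibria. These polyhedra are not selected from a prescribed sample.
- Arnal, Cohen-Steiner and Divol [1] treated the distance function to a generic submanifold, which corresponds to $G=\|x-y\|^2-t$. For a sample of mesh $\varepsilon$, the critical points away from the submanifold lie within $O(\varepsilon)$ of the true ones. For well separated samples their number stays bounded. The first estimate in our Lemma 4.1 is of the same kind.

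We know of no earlier result that decides when the additional points can be avoided in (1.1).

Section 2 fixes the assumptions (A1)–(A3) and attaches a symmetric matrix $K$ to a bifurcation point. Section 3 solves a model problem governed by $K$. Section 4 transfers the solution to (1.1). Section 5 contains the main theorems. Under (A1)–(A3), that is, boundedness, nondegeneracy and no shared active indices except corners, they say the following.

- If $Y$ has *dimension at least two*, every sufficiently fine grid contains a faithful grid. One only has to delete nodes close to the indices which are active at bifurcation points (Theorem 5.1).
- If $Y$ has *dimension one*, there is an obstruction which is stable under perturbations (Theorem 5.4). Suppose that each bifurcation point has at most one interior active index. Where there is one, $K$ is a number $\kappa$, which we assume to differ from $1$. Then the point costs no additional bifurcation if $\kappa<1$, and exactly two if $\kappa>1$ (Theorem 5.5).
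- If the nodes may *move* with $t$, faithful grids exist in every dimension (Theorem 5.7).

Corollaries 5.2 and 5.3 apply the first result to Kuhn–Tucker points and to the distance functions of [1].

## 2. Notation and preliminary results

We write $z=(x,t)$ and use $\simeq$ for homeomorphy. By $n_-(\cdot)$ we denote the number of negative eigenvalues. We use the additivity of inertia under Schur complements [3].

**Bifurcation points**

The following notions are taken from [6]. Let $\bar t\in J$ and $\bar x\in M(\bar t)$. An index $y\in Y$ is *active* if $G(\bar x,y,\bar t)=0$. The point $\bar z$ is a *bifurcation point*, and $\bar t$ a *bifurcation value*, if the Extended Mangasarian–Fromovitz constraint qualification fails there. By separation and Carathéodory's theorem, this means that

$$\bar\lambda D_xH(\bar z)+\sum_j\mu_jD_xG(\bar x,\bar y^j,\bar t)=0\tag{2.1}$$

for at most $n+1$ active indices $\bar y^j$ and multipliers $\bar\lambda\in\mathbb R^m$, $\mu_j\geqslant0$, not all zero. A bifurcation point is *nondegenerate* if the following four conditions hold.

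- There are finitely many active indices $\bar y^1,\dots,\bar y^q$, and the rows of $DH(\bar z)$ together with the $D_zG(\bar x,\bar y^j,\bar t)$ are linearly independent.
- $\mu_j>0$ for $j=1,\dots,q$.
- Each $\bar y^j$ is a nondegenerate minimizer of $G(\bar x,\cdot,\bar t)$ on $Y$. That is, near $\bar y^j$ the set $Y$ is given by $C^2$ equations and inequalities with independent active gradients, strict complementarity holds, and the reduced Hessian is positive definite. The local minimal value $g^j(z)$ is then of class $C^2$.
- For $\mathcal L=\bar\lambda H+\sum\mu_jg^j$, the form $D_x^2\mathcal L(\bar z)$ is nonsingular on the common kernel $T$ of $D_xH(\bar z)$ and the $D_xg^j(\bar z)$.

We allow $\bar y^j$ to be an isolated point of $Y$, so ordinary inequality constraints are included.

The point $\bar z$ has *Type 1* if $q=0$ and *Type 2* otherwise. For Type 2, let $\delta_2$ be the number of positive eigenvalues of $D^2_x\mathcal L(\bar z)$ on $T$, and let $\delta_4=\operatorname{sign}D_t\mathcal L(\bar z)$. Up to homotopy, a cell of dimension $\delta_2$ is attached to $M(t)$ when $t$ crosses $\bar t$ in the direction $\delta_4$; see [6, Section 5].

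LEMMA 2.1. *Consider a finite system $H=0$, $f_1,\dots,f_l\geqslant0$ of class $C^2$ with $l\geqslant1$, and put*

$$\Psi(z,\lambda,\pi)=\Big(H(z),\ f(z),\ \nabla_x(\lambda H+\pi f)(z),\ \sum_k\pi_k-\mathrm{const}\Big).$$

*At a zero of $\Psi$ with all $\pi_k>0$, the bifurcation point $z$ is nondegenerate if and only if $D\Psi$ is nonsingular.*

*Proof.* Either property implies that $D(H,f)$ has full row rank. Then the multipliers are unique up to a factor, and $D_t(\lambda H+\pi f)\neq0$. Hence a vector in $\ker D\Psi$ has $t$-component $0$ and $x$-component in $T$. Taking the $x$-component maps $\ker D\Psi$ isomorphically onto the null space of the Hessian form on $T$. □

**Assumptions**

An index which is active at some bifurcation point is called *critical*. Near a critical index of a nondegenerate bifurcation point, $Y$ is $C^2$-diffeomorphic to a neighbourhood of $0$ in $\mathbb R^p\times\mathbb R^c_+$. We call it an *arc index* if $p=1$ and $c=0$. In the standard case $p+c=r-a$, so arc indices occur only in dimension one. We shall assume:

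- **(A1)** There are a compact set $X$ and $\varepsilon_0>0$ such that $M_S(t)\subset X$ for all $t$ in a neighbourhood of $J$ and all $S$ of mesh at most $\varepsilon_0$.
- **(A2)** There are finitely many bifurcation points. They are nondegenerate and lie over the interior of $J$.
- **(A3)** A critical index with $p\geqslant1$ is active at only one bifurcation point.

REMARK 2.2. For data in the class $\mathcal F_3$ of [6] with $Y$ independent of $t$, (A1) follows from the definition of the set BAP. For such data (A2) holds if the endpoints of $J$ are not bifurcation values.

Condition (A3) can then be achieved by an arbitrarily small perturbation which leaves $M$ unchanged. Take a flow $\psi_\sigma$ preserving $Y$ and moving the shared index, and replace $G$ by $G(x,\psi_{\sigma(z)}(y),t)$. Here $\sigma(z)$ is a small bump function which is a nonzero constant near one bifurcation point and vanishes near the others.

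Index sets $Y(t)=\psi_t(Y)$, where $\psi_t$ is a $C^2$ family of diffeomorphisms, reduce to (1.1) by the substitution $G(x,\psi_t(y),t)$. Bifurcations of the index set itself are not treated here.

**Faithful grids**

Fix pairwise disjoint neighbourhoods, as small as desired, of the bifurcation points of $M$.

DEFINITION 2.3. A grid $S$ is *faithful* if $M_S$ has exactly one bifurcation point in each of these neighbourhoods and none elsewhere, and if each of them is nondegenerate and matches the corresponding point of $M$. For Type 1, matching means that the two points coincide. For Type 2, it means that both have Type 2 with the same $\delta_2$ and $\delta_4$.

LEMMA 2.4. *Assume (A1) and (A2).*

(i) *If the meshes of compact sets $S^\nu\subset Y$ tend to $0$, the bifurcation points of $M_{S^\nu}$ accumulate only at bifurcation points of $M$.*

(ii) *Suppose that distinct bifurcation points of $M$ have distinct values. For every faithful grid $S$ of sufficiently small mesh there is an increasing homeomorphism $\sigma$ of $J$ which matches the bifurcation values and satisfies $M_S(\sigma(t))\simeq M(t)$ for all other $t$.*

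*Proof.* (i) A limit of feasible points is feasible, and the relation (2.1) with normalized multipliers passes to the limit.

(ii) We use [6, Lemma 5.2] in the following form: a uniformly bounded $C^1$ family (1.1) with a fixed compact index set has locally constant homeomorphism type off its bifurcation values. Any compact index set is admissible there, since it equals $\{v\geqslant0\}$ for some smooth $v$.

It therefore suffices to prove $M_S(t)\simeq M(t)$ for one fixed $t$ in each interval between bifurcation values. Let $S$ have mesh $\varepsilon$, and consider the constraints

$$\cos^2\theta\;G(x,y,t)+\sin^2\theta\;G(x,y',t)\geqslant0,\qquad(y,y')\in Y\times S,\quad\|y-y'\|\leqslant\varepsilon.$$

Together with $H(x,t)=0$, they define a family in $\theta$ which joins $M(t)$ to $M_S(t)$ and stays inside $M_S(t)$. By the limit argument of (i), it has no bifurcation point when $\varepsilon$ is small. □

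**The matrix $K$**

Let $\bar z=0$ be a nondegenerate bifurcation point of Type 2. Identify a neighbourhood of $\bar y^j$ in $Y$ with a small compact box $\mathcal V_j$ around $0$ in

$$Z_j=E_j\times\mathbb R_+^{c_j},\qquad E_j=\mathbb R^{p_j},$$

with coordinates $(\eta,\omega)$. Write $|\omega|$ for the sum of the components of $\omega$. Let $G_j(z,\eta,\omega)$ be $\mu_jG$ in these coordinates, and put $g_j=\mu_jg^j$. The multipliers are now $(\bar\lambda,1,\dots,1)$. Put $\beta=D_t\mathcal L(0)\neq0$.

After linear changes of coordinates,

$$D_\eta G_j(0)=0,\qquad D^2_\eta G_j(0)=I,\qquad D_\omega G_j(0)=(1,\dots,1).$$

For $z$ near $0$, the function $G_j(z,\cdot)$ on $\mathcal V_j$ is strictly convex in $\eta$ and strictly increasing in $\omega$. All constraints with indices outside the $\mathcal V_j$ hold strictly. The minimizer of $G_j(z,\cdot)$ is $(\tilde\eta_j(z),0)$ with $\tilde\eta_j\in C^1$. Put $B_j=D_x\tilde\eta_j(0)=-D_x\nabla_\eta G_j(0)$. As $(z,\eta,\omega)\to0$, Taylor's formula gives

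$$G_j-g_j=(1+o(1))\Big(\tfrac12\|\eta-\tilde\eta_j(z)\|^2+|\omega|\Big),\tag{2.2}$$

$$\nabla_xG_j-\nabla_xg_j=-B_j^T(\eta-\tilde\eta_j(z))+o(\|\eta-\tilde\eta_j(z)\|)+O(|\omega|).\tag{2.3}$$

Let $E=E_1\times\dots\times E_q$, and let $L:T\to E$ be the restriction of $(B_1,\dots,B_q)$. Let $Q:T\to T$ represent the form $D_x^2\mathcal L(0)$. We define

$$K=LQ^{-1}L^T,\qquad A=Q+L^TL.$$

Thus $A$ is the Hessian on $T$ of the Lagrangian with the indices frozen at $\bar y^j$, and $\det A=\det Q\cdot\det(I+K)$. In Example 1.1, $K=\kappa I$.

LEMMA 2.5. *Let $F\subset E$ be a subspace, let $P$ be the orthogonal projector onto $F^\perp$, and let $K+P$ be nonsingular. Then $L^T$ is injective on $F$. The form $A$ is nonsingular on $T_F=\{\xi\in T\mid L\xi\perp F\}$, and it has $\delta_2+n_-(K+P)-\dim F$ positive eigenvalues there.*

*Proof.* If $e\in F$ and $L^Te=0$, then $(K+P)e=0$, so $e=0$. Consider the form $\xi^TQ\xi-2e^TL\xi-e^TPe$ on $T\times E$. Eliminating $\xi$ shows that it is nonsingular with $\delta_2+n_-(K+P)$ positive eigenvalues.

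Eliminating instead the negative definite block $F^\perp$ leaves the form $\xi^TQ\xi+\|PL\xi\|^2-2e^TL\xi$ on $T\times F$. This is a bordered form whose border has full rank. It is therefore the sum of $A|_{T_F}$ and $\dim F$ hyperbolic planes. □

## 3. The quadratic model

In this section $K$ is an arbitrary symmetric operator on $E=E_1\times\dots\times E_q$.

**Patterns**

A *pattern* in $Z_j$ is a set $\Sigma_j=(Z_j\setminus\Omega_j)\cup W_j$, where $\Omega_j$ is the interior in $Z_j$ of a compact set and $W_j\subset\Omega_j$ is finite and nonempty. The points of $W_j$ are its *vertices*. A pattern describes a magnified view of a grid from which almost all nodes in $\Omega_j$ have been deleted.

For $u_j\in E_j$, the *cost* of a point $(\eta,\omega)$ is $\frac12\|\eta-u_j\|^2+|\omega|$. Let $\rho_j(u_j)$ be the least cost on $\Sigma_j$, and call the minimizers the *nearest points*. Since $\Omega_j$ is bounded, so is $\rho_j$. A pair $(u,e)\in E\times E$ is a *solution* if

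$$u=Ke,\qquad u_j+e_j\in\operatorname{conv}\{\eta\mid(\eta,\omega)\in\Sigma_j\text{ is nearest to }u_j\},\quad j=1,\dots,q.\tag{3.1}$$

Note that $\|e_j\|^2\leqslant2\rho_j(u_j)$. The *value* of a solution is $\frac12e^TKe+\sum\rho_j(u_j)$.

DEFINITION 3.1. A solution is *regular* if the following two conditions hold.

- For each $j$ the nearest points are vertices, their $\eta$-components are affinely independent, and $u_j+e_j$ lies in the relative interior of the simplex which these span.
- $K+P$ is nonsingular. Here $F_j$ is the direction space of that simplex, $F=F_1\times\dots\times F_q$, and $P$ is the orthogonal projector onto $F^\perp$.

The patterns are *good for $K$* if (3.1) has exactly one solution, this solution is regular, and $n_-(K+P)=\dim F$.

**One active index**

LEMMA 3.2. *Let $q=1$ and $Z=\mathbb R^p\times\mathbb R_+^c$. A good pattern exists unless $p=1$, $c=0$ and $K=\kappa\geqslant1$. In that case there is a pattern with exactly three solutions, all regular.*

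*Proof.* Write $E=E^+\oplus E^-$, where $E^+$ and $E^-$ belong to the nonnegative and the negative eigenvalues of $K$. Put $k=\|K\|$. The case $p=c=0$ is trivial, and three cases remain.

*Case 1: $E^-\neq0$ or $c>0$.* Let $\ell=\dim E^-$. Take a regular simplex $v_0,\dots,v_\ell$ inscribed in the unit sphere of $E^-$; for $\ell=0$ take $v_0=0$. With $R>2k+2$ and a small $\gamma\in(0,1]$, put

$$\Omega=\{\|\eta^+\|<R,\ \|\eta^-\|<1+\gamma,\ |\omega|<1\},\qquad W=\{(v_i,0)\mid i=0,\dots,\ell\}.$$

Then $\rho\leqslant2$. For a solution we get $\|u\|\leqslant2k$, so every nearest point has $\|\eta\|<R$. Hence a nearest point is a vertex or satisfies $\eta^+=u^+$. It follows that $e^+=-\theta u^+$ with $\theta\in[0,1]$. Since $u^+=Ke^+$, we obtain $u^+=e^+=0$.

Suppose that $\varrho=\|u\|>0$. Then $u^Te=e^TKe<0$, so some nearest point has $u^T(\eta-u)<0$. This excludes $\varrho\geqslant1+\gamma$. It also excludes $\eta=u$ and $\eta=(1+\gamma)u/\varrho$, so this point is a vertex $v$ with $u^Tv<\varrho^2$.

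A nearest vertex maximizes $u^Tv_i$, and the simplex has inradius $1/\ell$. Hence $u^Tv\geqslant\varrho/\ell$. Moreover, $\|e\|\leqslant\|v-u\|\leqslant1+\gamma-\varrho$. Altogether,

$$\varrho>1/\ell,\qquad\varrho\leqslant k(1+\gamma-\varrho),\qquad1-\varrho^2<\|v-u\|^2\leqslant(1+\gamma-\varrho)^2.$$

If this were possible for arbitrarily small $\gamma$, a limit would satisfy $0<\varrho<1$ and $1-\varrho^2\leqslant(1-\varrho)^2$, which is false.

So for small $\gamma$ we have $u=0$, and then $e=0$. The points nearest to $0$ are exactly the vertices, and their barycentre is $0$. Thus $(0,0)$ is a regular solution with $F=E^-$ and $n_-(K+P)=\ell$.

*Case 2: $E^-=0$, $c=0$ and $p\geqslant2$.* Write $\eta=(\eta_1,\eta')$, where the first axis is an eigendirection of $K$ with eigenvalue $k_1\geqslant0$. Choose $a=k+1$, $R>(k+1)(a+1)$ and $R'>(k+1)R$. We take a long cylinder with one vertex close to one of its ends:

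$$\Omega=\{-a-1<\eta_1<R',\ \|\eta'\|<R\},\qquad W=\{v\},\quad v=(-a,0).$$

Let $(u,e)$ be a solution. We exclude the three parts of $Z\setminus\Omega$ in turn.

Because $p\geqslant2$, every point is within distance $R$ of $\{\|\eta'\|\geqslant R\}$. Hence $\|u\|\leqslant kR$, and no nearest point lies in $\{\eta_1\geqslant R'\}$.

All remaining candidates satisfy $\eta_1\leqslant\max\{u_1,-a\}$. If $u_1>0$, this gives $e_1\leqslant0$, contrary to $u_1=k_1e_1$. So $u_1\leqslant0$, and $u$ is within distance $a+1$ of $\Sigma$. Hence $\|u\|\leqslant k(a+1)$, and no nearest point lies in $\{\|\eta'\|\geqslant R\}$.

Now every nearest point has $\eta'=0$ or $\eta'=u'$. As in Case 1, $u'=e'=0$. If $u_1\leqslant-a-\frac12$, then $\|e\|\leqslant\frac12$ and $|u_1|\leqslant k/2$, a contradiction. So $v$ is the only nearest point, and

$$e=v/(1+k_1),\qquad u=k_1v/(1+k_1).$$

Conversely, this $u$ lies on the segment from $v$ to $0$, where $v$ is the only nearest point. The solution is regular with $F=0$, and $K+I$ is positive definite.

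*Case 3: $p=1$, $c=0$ and $\kappa\geqslant0$.* If $\kappa<1$, take $\Sigma=\{0\}\cup\{|\eta|\geqslant1\}$. Then $|e|\leqslant|u|=\kappa|e|$, so $u=e=0$ and the pattern is good.

If $\kappa\geqslant1$, take $\Sigma=\{\pm1\}\cup\{|\eta|\geqslant1+1/\kappa\}$. A solution with $|u|\geqslant1$ would have $|e|\leqslant1/(2\kappa)$, which contradicts $u=\kappa e$. So only the vertices can be nearest. The solutions are $e=0$ and $e=\pm1/(1+\kappa)$, and they are regular. □

**Several active indices**

The active indices are coupled through $K$. We separate them by giving their patterns very different sizes.

THEOREM 3.3. *If $(p_j,c_j)\neq(1,0)$ for all $j$, then good patterns exist for every symmetric $K$.*

*Proof.* We use induction on $q$. Split $E=E_1\times E'$, and split $K$ into blocks accordingly. By Lemma 3.2, choose $\Sigma_1$ good for $K_{11}$, with solution $(u^*,e^*)$, space $F_1$ and projector $P_1$.

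Let $\Gamma$ be the set of pairs $(u_1,e_1)$ satisfying the inclusion in (3.1) for $j=1$. It is closed, and $e_1$ is bounded on it. For $u_1$ near $u^*$, the nearest points are among those of $u^*$. If $u_1+e_1$ is near $u^*+e^*$, the inclusion requires all of them to be nearest. Hence, near $(u^*,e^*)$, the set $\Gamma$ is given by

$$u_1-u^*\perp F_1,\qquad(u_1-u^*)+(e_1-e^*)\in F_1,$$

that is, by $u_1-u^*=-P_1(e_1-e^*)$.

As $b\to0$, the points of $\Gamma$ with $u_1=K_{11}e_1+b$ tend to $(u^*,e^*)$. So for small $b$ there is exactly one such point, with $e_1=e^*-(K_{11}+P_1)^{-1}b$. It has the same nearest points as $u^*$ and positive barycentric coordinates. Taking $b=K_{12}e'$ with $e'$ small, we find that the remaining equation in (3.1) becomes

$$u'=K_{21}e^*+K'e',\qquad K'=K_{22}-K_{21}(K_{11}+P_1)^{-1}K_{12}.$$

Choose good patterns for $K'$, and replace them by their images under $(\eta,\omega)\mapsto(\gamma\eta+K_{21}e^*,\gamma^2\omega)$, applied blockwise. Then every solution has $e'=O(\gamma)$. For small $\gamma$ the reduction above applies and gives exactly one solution. Finally, $K'+P'$ is the Schur complement of $K_{11}+P_1$ in $K+P$. So $K+P$ is nonsingular, and $n_-(K+P)=\dim F_1+\dim F'$. □

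## 4. Rescaling at a bifurcation point

We return to the point $\bar z=0$ and the notation of Section 2.

**Sets which follow patterns**

Let $S^\nu\subset Y$ be compact and let $s=s_\nu\to0$ be positive. The *rescaled coordinates* of a point of $\mathcal V_j$ are $(\eta/s,\omega/s^2)$. We say that $S^\nu$ *follows* the closed sets $\Sigma_j\subset Z_j$ if, for each $j$:

- **(F1)** There is a constant $C$ such that, for all $\eta_0$ in a fixed neighbourhood of $0$, the set $S^\nu\cap\mathcal V_j$ has a point with $\frac12\|\eta-\eta_0\|^2+|\omega|\leqslant Cs^2$.
- **(F2)** The rescaled sets $S^\nu\cap\mathcal V_j$ converge to $\Sigma_j$ in the sense of Painlevé–Kuratowski.
- **(F3)** Each isolated point of $\Sigma_j$ has a neighbourhood which contains exactly one rescaled point for large $\nu$.

Solutions and their values are defined for such $\Sigma_j$ as in Section 3.

Let $z^\nu\to0$, and consider the minimizers of $G_j(z^\nu,\cdot)$ on $S^\nu\cap\mathcal V_j$. By (F1) they tend to $0$. Hence (2.2), (F1) and (F2) yield two facts.

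- **(M1)** The minimizers satisfy $\eta-\tilde\eta_j(z^\nu)=O(s)$ and $\omega=O(s^2)$. The minimum is $g_j(z^\nu)+O(s^2)$.
- **(M2)** If $z^\nu/s\to(\xi,0)$, the rescaled minimizers accumulate only at points of $\Sigma_j$ nearest to $B_j\xi$. The minimum is $g_j(z^\nu)+s^2\rho_j(B_j\xi)+o(s^2)$.

LEMMA 4.1. *Let $S^\nu$ follow the sets $\Sigma_j$, and let $z^\nu\to0$ be bifurcation points of $M_{S^\nu}$. Then there is a solution $(u,e)$ of (3.1) such that, along a subsequence, $z^\nu/s\to(Q^{-1}L^Te,0)$ and $-\beta t^\nu/s^2$ tends to the value of $(u,e)$.*

*Proof.* Take a relation (2.1) at $z^\nu$, written with the functions $G_j$. Let $\lambda^\nu$ be the multiplier of $H$, and let $\pi_j^\nu$ be the sum of the multipliers of the indices in $\mathcal V_j$. The multipliers at $\bar z$ are unique up to a positive factor. We may therefore normalize $\sum\pi_j^\nu=q$, and then $(\lambda^\nu,\pi^\nu)\to(\bar\lambda,1,\dots,1)$.

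In particular, each $\mathcal V_j$ contains an active index, so each minimum in (M1) is zero. Let $e_j^\nu$ be the mean of $(\eta-\tilde\eta_j(z^\nu))/s$ over the active indices in $\mathcal V_j$, weighted with their multipliers. By (M1) it is bounded. By (M1) and (2.3), at $z^\nu$ we have

$$H=0,\qquad g_j=O(s^2),\qquad\nabla_x\Big(\lambda^\nu H+\sum\pi^\nu_jg_j\Big)=s\sum B_j^Te^\nu_j+o(s).\tag{4.1}$$

Apply Lemma 2.1 and the Inverse Function Theorem to the system $H=0$, $g_j\geqslant0$. This gives

$$z^\nu=O(s),\qquad\lambda^\nu-\bar\lambda=O(s),\qquad\pi^\nu_j-1=O(s).\tag{4.2}$$

Now $\mathcal L(z^\nu)=O(s^2)$ and $D\mathcal L(0)=(0,\beta)$, so $t^\nu=O(s^2)$.

Pass to a subsequence with $x^\nu/s\to\xi$ and $e^\nu\to e$. The first two parts of (4.1) give $\xi\in T$. Dividing the third part by $s$ and projecting onto $T$ gives $Q\xi=L^Te$. Thus $u=L\xi$ equals $Ke$, and the inclusions in (3.1) follow from (M2). Finally, (M2) and Taylor's formula give

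$$-s^2\sum\rho_j(u_j)+o(s^2)=\mathcal L(z^\nu)=\beta t^\nu+\tfrac12s^2\xi^TQ\xi+o(s^2),$$

and $\xi^TQ\xi=e^TKe$. □

THEOREM 4.2 (Transfer Theorem). *Let $S^\nu$ follow patterns for which (3.1) has finitely many solutions, all regular. For large $\nu$, each solution gives rise to a bifurcation point of $M_{S^\nu}$. These points are distinct and tend to $\bar z$. Each is nondegenerate of Type 2, has the sign $\delta_4$ of $\bar z$, and attaches a cell of dimension*

$$\delta_2+n_-(K+P)-\dim F.$$

*Any sequence of bifurcation points of $M_{S^\nu}$ tending to $\bar z$ consists, for large $\nu$, of these points.*

*Proof.* We proceed in four steps.

*Step 1. The rescaled system.* Fix a solution $(u,e)$. Let $(\eta_{jk},\omega_{jk})$, $k=0,\dots,\dim F_j$, be its nearest points, and let $\bar\theta_{jk}>0$ be the barycentric coordinates of $u_j+e_j$. By (F3), each of these vertices corresponds to one point of $S^\nu$, which we call *marked*. Let $G_{jk}(z)$ be $G_j$ evaluated at that point.

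Consider the equation $\Psi=0$ of Lemma 2.1 for the system $H=0$, $G_{jk}\geqslant0$, with the multipliers $\pi_{jk}$ summing to $q$. Substitute

$$z=s\zeta,\quad\lambda=\bar\lambda+s\lambda',\quad\pi_{jk}=(1+s\pi'_j)\theta_{jk},\qquad\sum_j\pi_j'=0,\quad\sum_k\theta_{jk}=1.$$

The equation is then equivalent to the square system

$$\frac Hs=0,\qquad\frac{G_{j0}}s=0,\qquad\frac{G_{jk}-G_{j0}}{s^2}=0\ \ (k\geqslant1),\qquad\frac1s\nabla_x\Big(\lambda H+\sum\pi_{jk}G_{jk}\Big)=0.\tag{4.3}$$

Its left-hand sides converge to affine maps, in the $C^1$ sense on bounded sets. For the first two groups this is clear. For the third it follows from (2.2) and

$$(D_zG_{jk}-D_zG_{j0})/s\to(\eta_{jk}-\eta_{j0})^TD_z\nabla_\eta G_j(0).$$

For the fourth, note that $(\nabla_xG_{jk}(s\zeta)-\nabla_xg_j(0))/s$ converges in $C^1$ to an affine map whose linear part does not depend on $k$.

In the limit, the first two groups read $DH(0)\zeta=0$ and $Dg_j(0)\zeta=0$. Since $\beta\neq0$, they say that $\zeta=(\xi,0)$ with $\xi\in T$. The third group then says that the vertices $(\eta_{jk},\omega_{jk})$ have equal cost with respect to $B_j\xi$. The fourth says that

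$$\nabla_x\Big(\lambda'H+\sum\pi'_jg_j\Big)(0)+D_x^2\mathcal L(0)\xi=\sum_jB_j^T\Big(\sum_k\theta_{jk}\eta_{jk}-B_j\xi\Big).$$

The $T^\perp$-component of this equation determines $(\lambda',\pi')$ uniquely from $(\xi,\theta)$. The remaining equations are solved by $\xi=Q^{-1}L^Te$ and $\theta=\bar\theta$.

Let $(\xi,\theta)$ now be the difference of two solutions of the limit system. Then $L\xi\perp F$ and $f=(\sum_k\theta_{jk}\eta_{jk})_j\in F$. For $d=f-L\xi$ we have $Q\xi=L^Td$, and hence $Kd=L\xi=-Pd$. By regularity $d=0$, so $\xi=0$, $f=0$ and $\theta=0$.

The affine limit is therefore invertible. On any fixed ball around its zero, and for large $\nu$, the system (4.3) has exactly one solution. This solution converges to that zero, and its Jacobian is nonsingular.

*Step 2. Existence.* Let $z^\nu$ be the point so obtained. By (M2) and (F3), $G_j(z^\nu,\cdot)$ is minimized on $S^\nu\cap\mathcal V_j$ only at marked points, and it vanishes there. So $z^\nu$ is feasible, and its active indices are exactly the marked points. All $\pi_{jk}$ are positive. By Lemma 2.1, $z^\nu$ is a nondegenerate bifurcation point.

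If two solutions $(u,e)$ and $(u,\hat e)$ share the same $u$, then $e-\hat e\in F\cap\ker K=0$. So distinct solutions have distinct $\xi$ and give distinct points.

*Step 3. Type numbers.* The $t$-derivative of the Lagrangian at $z^\nu$ tends to $\beta$, and its $x$-Hessian on $T$ tends to $A$. The tangent space at $z^\nu$ is the common kernel of $D_xH$, of $D_xG_{j0}$ for $j\geqslant2$, and of $(D_xG_{jk}-D_xG_{j0})/s$ for $k\geqslant1$. These functionals tend to $D_xH(0)$, $D_xg_j(0)$ and $-(\eta_{jk}-\eta_{j0})^TB_j$. The limits are independent, since $L^T$ is injective on $F$. So the tangent spaces converge to $T_F$, and Lemma 2.5 gives the dimension of the cell.

*Step 4. Completeness.* Take any sequence of bifurcation points tending to $\bar z$, and a subsequence as in Lemma 4.1. By (M2) and (F3), its active indices are marked points of the limit solution. Their relative weights tend to $\bar\theta_{jk}>0$, since $e^\nu\to e$ and the $\eta_{jk}$ are affinely independent. So all marked points are active, and (4.3) holds. By (4.2) the unknowns are bounded. Hence these are the points of Step 2. □

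**Frozen indices**

LEMMA 4.3. *Let $I+K$ be positive definite and put $N=(I+K)^{-1}$. For small $(\eta,\omega)\in Z_1\times\dots\times Z_q$, the system*

$$H=0,\qquad G_j(\cdot,\eta_j,\omega_j)\geqslant0,\quad j=1,\dots,q,$$

*has exactly one bifurcation point $z(\eta,\omega)$ near $0$. It is nondegenerate, has the same $\delta_2$ and $\delta_4$ as $\bar z$, and is of class $C^1$ in $(\eta,\omega)$. The function $\phi=-\beta\,t(\eta,\omega)$ satisfies*

$$\nabla_{\eta_j}\phi=\pi_j\nabla_\eta G_j(z(\eta,\omega),\eta_j,\omega_j),\tag{4.4}$$

*with $C^1$ functions $\pi_j$, $\pi_j(0)=1$. Moreover, $D^2_\eta\phi(0)=N$ and $\tilde\eta(z(\eta,0))=(I-N)\eta+o(\|\eta\|)$.*

*Proof.* By Lemma 2.5 with $F=0$, the form $A$ is nonsingular with $\delta_2$ positive eigenvalues. A bifurcation point near $0$ has normalized multipliers near $(\bar\lambda,1,\dots,1)$, so all constraints are active there. The first assertions now follow from Lemma 2.1 and the Implicit Function Theorem.

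Rescale the multipliers so that the $t$-derivative of the Lagrangian equals $\beta$. Differentiate the active constraints with respect to $\eta_j$ and add them with these multipliers. This gives (4.4).

The derivative of $z$ at $0$ in a direction $\eta$ is $(\xi,0)$, where $\xi\in T$ and $A\xi=L^T\eta$. Thus $L\xi=K(\eta-L\xi)$, that is, $\eta-L\xi=N\eta$. The derivative of the right-hand side of (4.4) in the same direction is $\eta_j-B_j\xi$. Both remaining formulas follow. □

## 5. Discretization of $M(t)$

**The Pruning Theorem**

THEOREM 5.1 (Pruning Theorem). *Assume (A1)–(A3), and assume that no critical index is an arc index; this holds if $Y$ has dimension at least two. Then there are $C,\varepsilon_1>0$ such that every grid $S_0$ of mesh at most $\varepsilon\leqslant\varepsilon_1$ contains a faithful grid $S$ of mesh at most $C\sqrt\varepsilon$. Every node of $S_0\setminus S$ lies within $C\sqrt\varepsilon$ of a critical index.*

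*If $c=0$ at all critical indices, then $\sqrt\varepsilon$ may be replaced by $\varepsilon$.*

*Proof.* For each bifurcation point of Type 2, choose good patterns by Theorem 3.3. By (A3), only indices with $p=0$ can be shared. The coordinates at such an index may be taken to differ by a positive scaling of the components of $\omega$. Since $E_j=0$ there, any pattern with the single vertex $0$ may be used. So one pattern serves all bifurcation points concerned.

To *prune* $S_0$ at scale $s$, proceed as follows at each critical index, in rescaled coordinates. For every vertex keep one node nearest to it, and delete all other nodes in $\Omega_j$. The deleted nodes lie within $O(s)$ of the critical indices, and the mesh grows by $O(s)$.

Consider grids of mesh at most $\varepsilon_\nu$, pruned at scales $s_\nu\to0$ with $\varepsilon_\nu/s_\nu^2\to0$. Before pruning, their rescaled meshes tend to $0$. The set $\Omega_j$ is bounded, and $Z_j\setminus\Omega_j$ is the closure of its interior. Hence the pruned grids satisfy (F1)–(F3).

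By Lemma 2.4(i), their bifurcation points accumulate only at those of $M$. Near a point of Type 1 no inequality is active, so nothing changes. Near a point of Type 2, Theorem 4.2 gives exactly one bifurcation point, which is nondegenerate with the same $\delta_2$ and $\delta_4$. So the pruned grids are faithful for large $\nu$.

It follows that, for some integer $\nu$, pruning at scale $\nu\sqrt\varepsilon$ makes every grid of mesh at most $\varepsilon\leqslant\nu^{-4}$ faithful. Otherwise, one counterexample for each $\nu$ would form a sequence of the kind just considered. If all $c_j$ vanish, only $\varepsilon_\nu/s_\nu\to0$ is needed, and we use the scale $\nu\varepsilon$. □

Suppose that $c=0$ at all critical indices and that the nodes are separated by a fixed multiple of $\varepsilon$. Then the number of deleted nodes is bounded independently of $\varepsilon$. Note also that Lemma 2.4(ii) applies to the grids of the theorem.

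A Kuhn–Tucker point of a semi-infinite problem is called nondegenerate if the active gradients are independent, the inequality multipliers are positive, the active indices are nondegenerate minimizers, and the reduced Hessian is nonsingular. The number of negative eigenvalues of that Hessian is its quadratic index.

COROLLARY 5.2. *Consider the problem of minimizing $\varphi\in C^2$ subject to $H(x)=0$ and $G(x,y)\geqslant0$, $y\in Y$, where $Y$ has dimension at least two. Assume (A1) and the Extended Mangasarian–Fromovitz constraint qualification on the feasible set. Assume that there are finitely many Kuhn–Tucker points, all nondegenerate, no two of which share an active index with $p\geqslant1$.*

*Then every sufficiently fine grid contains a grid whose Kuhn–Tucker points are nondegenerate and correspond one-to-one to the original ones, with the same quadratic indices. In particular, it has no additional local minimizers.*

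*Proof.* Add the constraint $t-\varphi(x)\geqslant0$ by means of an isolated index, and let $J$ contain $\varphi(X)$ in its interior. The bifurcation points are the pairs $(x,\varphi(x))$ with $x$ a Kuhn–Tucker point. They are nondegenerate, and $\delta_2$ is the quadratic index. Apply Theorem 5.1. At a nondegenerate bifurcation point of the pruned system $D_t\mathcal L\neq0$, so the added constraint has a positive multiplier. The same correspondence therefore holds for the pruned system. □

For a compact set $S\subset\mathbb R^n$, a point $x\notin S$ is *critical* for $d(\cdot,S)$ if it lies in the convex hull of its nearest points in $S$. Equivalently, $(x,d(x,S)^2)$ is a bifurcation point of $M_S$ for $G=\|x-y\|^2-t$. We call $x$ nondegenerate if this bifurcation point is; its index is then $n-\delta_2$. Finiteness and nondegeneracy of the critical points are generic for submanifolds [1].

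COROLLARY 5.3. *Let $Y\subset\mathbb R^n$ be a compact $C^2$ submanifold without boundary, of dimension at least two. Let $d(\cdot,Y)$ have finitely many critical points, all nondegenerate, no two with a common nearest point. Let $\varrho>0$ be smaller than all critical values.*

*Then every finite sample of $Y$ with sufficiently small mesh $\varepsilon$ contains a sample $S$ of mesh $O(\varepsilon)$ with the following property. The critical points of $d(\cdot,S)$ with value at least $\varrho$ correspond one-to-one to the critical points of $d(\cdot,Y)$, with the same indices.*

*Proof.* Take $J=[\varrho^2,D^2]$ with $D>\max\{\varrho,\operatorname{diam}Y\}$. Add the constraint $\|x\|^2\leqslant R^2$, where $R>D+\max_Y\|y\|$. This ensures (A1) and creates no bifurcation point. Apply Theorem 5.1 with $c=0$. □

For a suitable subsample, this replaces the upper bound of [1, Corollary 1.7] by an exact count.

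**One-dimensional index sets**

The exception in Lemma 3.2 reflects an actual obstruction. Its proof cannot use a single scale, since the spacing of an arbitrary grid may vary without restriction.

THEOREM 5.4. *Let $\bar z$ be a nondegenerate bifurcation point over the interior of $J$. Suppose that $p_j+c_j\leqslant1$ for all its active indices, and that at least one of them is an arc index. Suppose that $I+K$ is positive definite and that all diagonal entries of $N=(I+K)^{-1}$ are less than $\frac12$.*

*Then, for any neighbourhood of $\bar z$ and every sufficiently fine grid $S$, the family $M_S$ has at least two bifurcation points in that neighbourhood. If there is exactly one arc index, it has at least three.*

*Proof.* Take any sequence of grids with mesh tending to $0$; the symbol $o(1)$ refers to this sequence. Let the arc indices have the numbers $1,\dots,p$. At each of the other indices, freeze the node with the smallest $\omega$. By monotonicity, its constraint implies the others in $\mathcal V_j$, strictly. We omit these $\omega$, which tend to $0$, from the notation of Lemma 4.3.

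Let $\Lambda$ be the set of all $\eta\in\mathbb R^p$, in a fixed small cube around $0$, for which each $\eta_j$ is a node in $\mathcal V_j$. A *neighbour* of $\eta$ is a point $\eta+h\mathbf e_j$ in which $\eta_j$ is replaced by an adjacent node. Fix $\vartheta$ with $\max_jN_{jj}<\vartheta<\frac12$.

*Step 1.* Let $\eta\in\Lambda$ tend to $0$, and suppose that

$$h\,\partial_j\phi(\eta)\geqslant-\vartheta h^2\quad\text{for every neighbour }\eta+h\mathbf e_j.\tag{5.1}$$

By (4.4) and Taylor's formula,

$$\pi_jG_j(z(\eta),\eta_j+h)=h\,\partial_j\phi(\eta)+\big(\tfrac12+o(1)\big)h^2>0.$$

By convexity, $G_j(z(\eta),\cdot)$ is positive at all nodes of $\mathcal V_j$ other than $\eta_j$. So $z(\eta)$ is a bifurcation point of $M_S$, and $\eta$ can be read off from its active indices.

Since $\partial_j^2\phi=N_{jj}+o(1)$, the inequality (5.1) holds for every neighbour at which $\phi$ is at least $\phi(\eta)$.

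*Step 2.* Let $\eta^*$ minimize $\phi$ on $\Lambda$. It tends to $0$, since $N$ is positive definite, and it satisfies (5.1). Reflect coordinates so that $\partial_j\phi(\eta^*)\leqslant0$ for all $j$. This does not change the diagonal of $N$.

Let $\eta^{**}$ minimize $\phi$ on $\Lambda\setminus\{\eta\mid\eta\leqslant\eta^*\}$. It also tends to $0$. It satisfies (5.1), except possibly at a neighbour in $\{\eta\leqslant\eta^*\}$. Suppose that there is such a neighbour, $\eta^{**}-h\mathbf e_j$ with $h>0$. Then $\Delta=\eta^{**}-\eta^*$ has $\Delta_j=h$ and $\Delta_i\leqslant0$ for $i\neq j$. Therefore

$$\phi(\eta^{**})\leqslant\phi(\eta^*+h\mathbf e_j),\qquad D\phi(\eta^*)\Delta\geqslant h\,\partial_j\phi(\eta^*).$$

Expanding at $\eta^*$ gives $\Delta^TN\Delta\leqslant(N_{jj}+o(1))h^2$. In particular, $\Delta=O(h)$. The Cauchy–Schwarz inequality for $N$ now gives

$$\partial_j\phi(\eta^{**})\leqslant(N\Delta)_j+o(h)\leqslant\sqrt{N_{jj}\,\Delta^TN\Delta}+o(h)\leqslant\vartheta h.$$

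This is (5.1) for the remaining neighbour. So $z(\eta^*)$ and $z(\eta^{**})$ are distinct bifurcation points of $M_S$.

*Step 3.* Let $p=1$. Since $\phi$ is strictly convex, $\eta^*$ and $\eta^{**}$ are adjacent nodes. In the frozen system, replace the first inequality by

$$(1-\theta)G_1(\cdot,\eta^*)+\theta G_1(\cdot,\eta^{**})\geqslant0,\qquad\theta\in[0,1].$$

As in Lemma 4.3, we obtain a continuous path of bifurcation points $z_\theta$ from $z(\eta^*)$ to $z(\eta^{**})$. Along it, $G_1(z_\theta,\eta^*)-G_1(z_\theta,\eta^{**})$ changes sign. Where the difference vanishes, both terms vanish, and by convexity all other nodes in $\mathcal V_1$ give positive values. This is a third bifurcation point of $M_S$. □

If $Y$ has dimension one and $\bar z$ has exactly one arc index, then $K$ is the number

$$\kappa=\frac{\det A}{\det Q}-1.$$

The hypothesis of Theorem 5.4 then reads $\kappa>1$: freezing the index more than doubles the determinant of the reduced Hessian.

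THEOREM 5.5. *Assume (A1)–(A3), and let $Y$ have dimension one. Suppose that each bifurcation point has at most one arc index, and that $\kappa\neq1$ whenever it has one. Let $b$ be the number of bifurcation points, and let $b_1$ be the number of those with $\kappa>1$.*

*Then every sufficiently fine grid yields at least $b+2b_1$ bifurcation points, and it can be pruned to a grid which yields exactly $b+2b_1$, all nondegenerate. Faithful grids of arbitrarily small mesh exist if and only if $b_1=0$.*

*Proof.* Points of Type 1 persist. A point of Type 2 without an arc index persists by Lemma 4.3, applied to the nodes with the smallest $\omega$. Near a point with $\kappa>1$ there are three bifurcation points by Theorem 5.4.

We show that there is at least one near a point with $\kappa<1$. Freeze the other indices as before. Let $\theta$ be a convex combination of two adjacent nodes in $\mathcal V_1$, and let $G_\theta$ be the same combination of their constraint functions. As the mesh tends to $0$, $G_\theta-G_1(\cdot,\theta)\to0$ in $C^1$, uniformly in $\theta$ near $0$.

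By strict convexity, the piecewise linear function $\theta\mapsto G_\theta(z)$ is convex. It is minimized at $\theta$ exactly when $\theta$ equals the minimizer $\mathrm{prox}(z,\theta)$ of $\theta'\mapsto G_{\theta'}(z)+\frac12(\theta'-\theta)^2$. Adjoin $\theta-\mathrm{prox}(z,\theta)$ to the map $\Psi$ of the system with first inequality $G_\theta\geqslant0$. The resulting continuous map converges uniformly, near $(0,\bar\lambda,1,\dots,1,0)$, to the corresponding $C^1$ map built from $G_1(z,\theta)$.

The last component of the limit map has derivative $\frac12D(\theta-\tilde\eta_1(z))$ at that point. Eliminating $\theta$ leaves the Jacobian of $\Psi$ for the system $H=0$, $g_j\geqslant0$, which is nonsingular. By Brouwer's degree, the approximating maps have zeros tending to this zero. At such a zero $G_\theta(z)=0$ is the least value over the nodes, and every node occurring in $\theta$ is active. So $z$ is a bifurcation point of $M_S$. This proves the lower bound.

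For the upper bound, prune as in Theorem 5.1, using the patterns of Lemma 3.2. The indices with $p=0$ are not coupled to the others. The model has one solution, with good patterns, when $\kappa<1$ or there is no arc index. It has three regular solutions when $\kappa>1$. Theorem 4.2 and Lemma 2.4(i) complete the proof. □

REMARK 5.6. By Lemma 2.1, the hypotheses of Theorem 5.4 persist under $C^2$-small perturbations of $H$ and $G$. They hold, together with (A1)–(A3), for

$$G=(x-y)^2+\tfrac12x^2-x^4-t,\qquad Y=[-1,1],\qquad J=[-\tfrac1{32},\tfrac1{32}],$$

where $\kappa=2$. So Theorem 5.1 fails in dimension one on an open set of families.

Corollary 5.3 fails for curves as well. Take a closed curve in $\mathbb R^3$ which contains the arcs $(\eta,0,1-\eta^2/8)$ and $(0,\eta,-1+\eta^2/8)$, $|\eta|$ small, and otherwise avoids the closed unit ball. The origin is a nondegenerate critical point with $A=2I$, $L^TL=\frac43I$ and $K=2I$. So every sufficiently fine sample has at least two critical points near the origin.

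**Moving nodes**

A *moving grid* is a finite collection of $C^2$ curves $y_k:J\to Y$. It defines the finite system $H=0$, $G(x,y_k(t),t)\geqslant0$, to which Definition 2.3 applies.

THEOREM 5.7. *Assume (A1)–(A3). For every $\varepsilon>0$ there is a faithful moving grid whose mesh is at most $\varepsilon$ for all $t\in J$.*

*Proof.* We use induction on the number of critical arc indices. If there is none, Theorem 5.1 applies.

Let $\bar y^1$ be an arc index of $\bar z=0$. Near $\bar z$, replace the constraints in $\mathcal V_j$, $j\geqslant2$, by the ordinary constraints $g_j\geqslant0$. Section 4 then applies with $K=\kappa=K_{11}$. We modify $Y$ at a small scale $s$ near $\bar y^1$. The aim is a family with exactly one bifurcation point near $\bar z$, nondegenerate and with the same $\delta_2$ and $\delta_4$, whose active indices in $\mathcal V_1$ have $p=0$.

*Case 1: $\kappa<1$.* Replace $\mathcal V_1$ by $\mathcal V_1\cap s\Sigma$, where $\Sigma$ is a good pattern, and apply Theorem 4.2.

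*Case 2: $\kappa\geqslant1$.* Put $N=1/(1+\kappa)$ and $\Sigma_\alpha=\mathbb R\setminus(\alpha,\alpha+1)$ for $-\frac14\leqslant\alpha\leqslant\kappa$. A solution of (3.1) for $\Sigma_\alpha$ is of one of four kinds.

- $u\in\Sigma_\alpha$. Then $u=e=0$ and $\alpha\geqslant0$, and the value is $0$.
- $u$ lies in the gap and only $\alpha$ is nearest. Then $e=N\alpha<0$, and the value is $N\alpha^2/2\leqslant N/32$.
- $u$ lies in the gap and only $\alpha+1$ is nearest. The value is $N(\alpha+1)^2/2>N/4$.
- $u$ is the midpoint of the gap. The value is at least $1/8\geqslant N/4$.

For $\alpha=\kappa$ only the first kind occurs, since $|u|\leqslant\kappa/2$.

Choose a smooth function $\alpha(\tau)$ with values in $[-\frac14,\kappa]$, equal to $-\frac14$ for $\tau\leqslant N/16$ and to $\kappa$ for $\tau\geqslant N/8$. By the list, a solution for $\Sigma_{\alpha(\tau)}$ can have the value $\tau$ only if $\alpha=-\frac14$, $\tau=N/32$ and the solution is of the second kind. Thus the gap moves away before the two additional bifurcations can occur.

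Let $Y_t$ be $Y$ with $\mathcal V_1$ replaced by $\mathcal V_1\cap s\Sigma_{\alpha(-\beta t/s^2)}$. Whether $(x,t)$ is a bifurcation point depends only on the index set at that $t$. So Lemma 4.1 applies with $S^\nu=Y_{t^\nu}$, along subsequences on which $\alpha$ converges. It shows that, for small $s$, a bifurcation point near $\bar z$ occurs while $\alpha=-\frac14$, with $\tilde\eta_1/s$ near $-(1-N)/4$. By (2.2) and convexity, its only active index in $\mathcal V_1$ is the endpoint $-s/4$. Hence it is the point $z(-s/4)$ of Lemma 4.3.

Conversely, by Lemma 4.3 this point satisfies $-\beta t/s^2\to N/32$ and $\tilde\eta_1/s\to-(1-N)/4$. So it is feasible, and the endpoint $-s/4$ is a minimizer with nonzero derivative. The point is therefore nondegenerate, with the required type numbers.

In both cases the new index set has the form $\psi_t(Y')$. Here $Y'\subset Y$ is fixed, and $\psi_t$ is a $C^2$ family of diffeomorphisms preserving $Y$. It is the identity in Case 1, and it translates the gap in Case 2.

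For small $s$, the family defined by $G(x,\psi_t(y),t)\geqslant0$, $y\in Y'$, satisfies (A1). By Lemma 2.4(i), its bifurcation points are close to the old ones. By (A3), those other than $\bar z$ are unaffected. So this family satisfies (A2) and (A3) and has one critical arc index fewer. Apply the induction hypothesis with a sufficiently small mesh, and map the nodes by $\psi_t$. □

### Summary

Under (A1)–(A3) we have obtained the following overview.

| Index set | Nodes | Result |
|---|---|---|
| No critical arc index, e.g. dimension $\geqslant2$ | fixed | Every sufficiently fine grid contains a faithful grid. |
| Dimension 1, at most one arc index per bifurcation point, $\kappa\neq1$ | fixed | The least number of bifurcation points of fine grids is $b+2b_1$. |
| Dimension 1, some point with arc indices has $I+K$ positive definite and all $N_{jj}<\frac12$ | fixed | No sufficiently fine grid is faithful. |
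| Any dimension | moving | Faithful grids of arbitrarily small mesh exist. |

For fixed nodes in dimension one, we have not settled the borderline case $\kappa=1$. Nor do we have a necessary and sufficient condition when several arc indices are active at the same point.
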